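# Admissible Ridge-type Estimators of a Normal Covariance Matrix in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A ridge-type estimator of a covariance matrix is a linear combination of the unbiased estimator $S$ and the identity matrix, with weights that may depend on the data. We ask whether such an estimator can be admissible under quadratic loss and still perform well for normal data of dimension $p$ with $n$ degrees of freedom.

We first consider priors with a continuous density and finite second moments. The posterior mean is of ridge type if the density depends on the precision matrix only through its trace and determinant, and for $n\ge p$ this condition is necessary.

We then let $p/n$ tend to a finite positive limit other than one, and allow the weights to be arbitrary nonnegative functions of the sample eigenvalues. If an admissible ridge-type estimator improves the leading term of the risk of $S$ at one non-spherical spectrum, then its asymptotic risk ratio to $S$ is unbounded over the other spectra. Hence every estimator in this class that is asymptotically optimal at all spectra is eventually inadmissible. A local version of this conflict is also proved.

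*Key words and phrases:* Admissibility, Bayes estimator, covariance matrix, cyclic monotonicity, high dimension, ridge-type estimator, risk function.

## 1 Introduction

Discriminant analysis, generalized least squares and portfolio selection need a covariance estimate that can be inverted stably when the dimension is comparable to the sample size. A common remedy is to shrink the sample covariance matrix toward a multiple of the identity. Data-dependent amounts of shrinkage have been proposed by Haff (1980), Ledoit and Wolf (2004), Chen, Wiesel, Eldar and Hero (2010), Fisher and Sun (2011) and Kubokawa and Srivastava (2013), among others.

To state the problem, let $X=\Sigma^{1/2}Z$, where $Z$ is a $p\times n$ matrix of independent standard normal variables and $p\ge2$. Put $V=XX^t$ and $S=V/n$. A normal sample of size $n+1$ with unknown mean reduces to this form. The risk of an estimator $\delta$ is
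$$R(\Sigma,\delta)=E\|\delta-\Sigma\|^2/p,$$
where $\|\cdot\|$ is the Frobenius norm. Admissibility refers to all estimators based on $X$ and all positive definite $\Sigma$. An estimator is of *ridge type* if
$$\delta=w(X)S+v(X)I_p. \tag{1.1}$$

Kubokawa and Srivastava (2013) studied (1.1) with random weights. They found that the leading term of the risk is minimized by
$$\widehat\Sigma_T=\frac{nT}{nT+p}S+\frac{p}{nT+p}\hat a_1I_p,\qquad T=\frac{\hat a_2}{\hat a_1^2}-1,$$
where $\hat a_i$ is the usual unbiased estimator of $\operatorname{tr}\Sigma^i/p$. We write $\widehat\Sigma_T^+$ for the version with $T$ replaced by $\max(T,0)$.

For a normal mean, the plug-in shrinkage factor of James and Stein can be replaced by a Bayes factor. This gives an estimator of the same form that is admissible and dominates the unbiased estimator (Strawderman, 1971). Hierarchical inverse Wishart priors suggest a similar program for (1.1); see Bouriga and Féron (2013). Indeed, Hannart and Naveau (2014) observed that the marginal likelihood weight is often close to the optimal one. This leads to three questions.

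(I) Which priors give a posterior mean of ridge type when the weights may be random?

(II) Can an admissible ridge-type estimator improve on $S$ without being much worse than $S$ elsewhere?

(III) Can it attain the optimal leading term, at least for covariance matrices of nearly the same shape?

Section 2 answers (I) for continuous prior densities and $n\ge p$. The closest earlier result is that of Diaconis and Ylvisaker (1979), who characterized conjugate priors by linear posterior means with constant coefficients.

Section 3 answers (II) and (III) in the negative for non-spherical spectra, when $p/n\to\gamma\ne1$ and the weights are nonnegative functions of the sample eigenvalues. The answer to (III) requires a limiting spectrum with at least three support points. No smoothness, convergence or scale equivariance of the weights is assumed. The longer proofs are in Section 4.

Nonlinear shrinkage generally has a smaller limiting loss than linear shrinkage; see Ledoit and Péché (2011), Ledoit and Wolf (2012) and Bodnar, Derumigny and Parolya (2026). That comparison does not decide admissibility, since it applies equally to the admissible estimators in Example 2.1 below. Our results concern what admissibility costs within the ridge-type class.

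## 2 Bayes Estimators of Ridge Type

Let $\Omega=\Sigma^{-1}$. Under a proper prior with $E\|\Sigma\|^2<\infty$, the posterior mean of $\Sigma$ is the unique Bayes estimator and has finite Bayes risk. It is therefore admissible.

**Theorem 2.1** *Let $\Omega$ have a continuous prior density $g$ on the positive definite matrices, with $E\|\Sigma\|^2<\infty$.*

*(a) If $g$ is a function of $\operatorname{tr}\Omega$ and $|\Omega|$, then the posterior mean of $\Sigma$ is of ridge type, with real weights depending only on the eigenvalues of $S$.*

*(b) If $n\ge p$ and the posterior mean is of ridge type almost everywhere, then $g$ is a function of $\operatorname{tr}\Omega$ and $|\Omega|$.*

The proof is given in Section 4. Part (b) assumes no invariance of the prior or of the weights.

**Example 2.1** Let $g(\Omega)\propto|\Omega|^{(k-p-1)/2}e^{-c\operatorname{tr}\Omega/2}$ with $k>p+3$ and $c>0$. The posterior mean is $(V+cI_p)/(n+k-p-1)$. Thus $wS+vI_p$ is admissible for all constants $0<w<n/(n+2)$ and $v>0$. Mixing over $(k,c)$, subject to $E\|\Sigma\|^2<\infty$, gives admissible ridge-type estimators with positive random weights. These depend on the data through the determinants $|V+cI_p|$. □

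## 3 Dominance and Admissibility of Ridge-type Estimators

We consider sequences of problems and suppress the index $n$. The conditions are:

(A1) $n\to\infty$ and $p/n\to\gamma\in(0,1)\cup(1,\infty)$.

(A2) $\delta=wS+vI_p$, where $w$ and $v$ are nonnegative measurable functions of the eigenvalues of $S$. These functions may depend on $n$ and $p$.

A sequence $\Sigma$ is *regular* if its eigenvalues stay in a compact subset of $(0,\infty)$ and their empirical distribution converges to some $H$. Put $a_i=\int\lambda^i\,dH$ and $\tau=a_2/a_1^2-1$. The sequence is *non-spherical* if $\tau>0$.

For a regular sequence, $\operatorname{tr}S/p\to a_1$, $\operatorname{tr}(S\Sigma)/p\to a_2$ and $\operatorname{tr}S^2/p\to a_2+\gamma a_1^2$ in probability. Hence the loss of (1.1), as a polynomial in $(w,v)$, converges coefficientwise to
$$\ell(w,v)=a_1^2\{\gamma w^2+\tau(1-w)^2\}+\{v-(1-w)a_1\}^2. \tag{3.1}$$
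If the risk is bounded, the weights are tight. By Fatou's lemma, each of their limit distributions satisfies
$$E\,\ell(w,v)\le\limsup R(\Sigma,\delta). \tag{3.2}$$

The minimum of (3.1) is $a_1^2\gamma\tau/(\gamma+\tau)$, attained only at $w=\tau/(\gamma+\tau)$ and $v=(1-w)a_1$. We call $\delta$ *optimal at* $\Sigma$ if its risk tends to this minimum. For comparison, $R(\Sigma,S)\to\gamma a_1^2$.

The estimator $\widehat\Sigma_T^+$ is optimal at every regular sequence, since its weights converge to the minimizer and its loss is uniformly integrable. By Example 2.1, admissible estimators can be optimal at any one given non-spherical sequence.

We need a lemma that links the weights at different sequences. Identify a diagonal matrix with the step function on $[0,1]$ formed by its entries. A uniformly bounded sequence of diagonal matrices has *profile* $f$ if these functions converge to $f$ in $L^1$. Integrals of profiles are over $[0,1]$. Under (A2) the risk is orthogonally invariant, so a given regular sequence may be taken diagonal with ordered entries. It then has a profile.

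For the profile $f$ of a regular sequence and $\psi>0$, let $\zeta=\zeta(\psi)$ be the unique positive root of
$$\frac{\psi}{\zeta}+\gamma\int\frac{f}{f+\zeta}=1. \tag{3.3}$$
It increases with $\psi$, and we define $\zeta(0)$ as its limit at zero. For nonnegative $(w,v)\ne(0,0)$, put
$$\Gamma(\lambda)=\frac1{\alpha\lambda+\beta},\qquad \alpha=\frac{w}{1+\gamma w},\qquad
\beta=\begin{cases}\alpha\,\zeta(v/w),&w>0,\\ v,&w=0.\end{cases} \tag{3.4}$$

**Lemma 3.1** *Assume (A1) and (A2), and let $\delta$ be admissible for each $n$. Let $\mathcal F$ be a countable family of regular diagonal sequences with profiles, closed under multiplication by positive rationals. Suppose that:*

*(i) $\limsup R(\Sigma,\delta)<\infty$ for every $\Sigma\in\mathcal F$;*

*(ii) for some $\Sigma^0\in\mathcal F$ and $c_0>0$, we have $\liminf\Pr_{t\Sigma^0}(w>c_0)>0$ for every rational $t>0$.*

*Then there are nonnegative random pairs $(\bar w,\bar v)\neq(0,0)$, one for each member of $\mathcal F$ and all on one probability space, with the following properties. Here $\Gamma$ is (3.4) evaluated at $(\bar w,\bar v)$.*

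*(a) For each member, $E\,\ell(\bar w,\bar v)\le\limsup R(\Sigma,\delta)$.*

*(b) For each member, $\Gamma(f)$ is bounded by a nonrandom constant.*

*(c) For any cycle of members with profiles $f_1,\dots,f_k,f_{k+1}=f_1$,*
$$\sum_{j=1}^k\int\Gamma_j(f_j)(f_{j+1}-f_j)\ge0\quad\text{almost surely.} \tag{3.5}$$

The lemma is proved in Section 4.

### 3.1 Comparison with the unbiased estimator

**Theorem 3.1** *Assume (A1) and (A2), and let $\delta$ be admissible for each $n$. If*
$$\liminf\frac{R(\Sigma,\delta)}{R(\Sigma,S)}<1$$
*for one non-spherical regular sequence $\Sigma$, then*
$$\sup_{\Sigma'\ \mathrm{regular}}\ \limsup\frac{R(\Sigma',\delta)}{R(\Sigma',S)}=\infty.$$

The idea is to add a small fraction of large eigenvalues. A bounded risk ratio then forces $w$ to be near one, while these eigenvalues contribute almost nothing to (3.5).

**Proof.** Suppose that the supremum is $M<\infty$. Pass to a subsequence along which $R(\Sigma,\delta)$ has a limit below $\gamma a_1^2$. Let $\Sigma$ have profile $f$ and eigenvalues in $[\lambda_-,\lambda_+]\subset(0,\infty)$. Put
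$$\sigma^2=a_2-a_1^2>0,\qquad \alpha_0=\frac1{1+\gamma},\qquad \Delta_\theta(\lambda)=(a_1-\lambda)(\alpha_0\lambda+\theta)^2.$$
Let $J_\varepsilon$ be the projection on the first $\lfloor\varepsilon p\rfloor$ coordinates. Take $\mathcal F$ to consist of the sequences
$$c\{\Sigma+t\Delta_\theta(\Sigma)+KJ_\varepsilon\}$$
with rational $c>0$, $\theta,t,K\ge0$ and $\varepsilon\in[0,1]$, for which $\lambda+t\Delta_\theta(\lambda)\ge\lambda_-/2$ on $[\lambda_-,\lambda_+]$. Condition (i) holds.

For a member whose value of $\tau$ is $\tau'$, (3.1) and (3.2) show that every limit distribution of $w$ satisfies
$$E(1-w)^2\le M\gamma/\tau'. \tag{3.6}$$
If $K=u^2$ and $\varepsilon=u^{-3}$, then $\tau'\to\infty$ as the integer $u\to\infty$. Since $\tau'$ does not depend on $c$, condition (ii) holds with $c_0=1/2$. Lemma 3.1 applies, and by (a) the bound (3.6) also holds for $\bar w$.

We show that $\bar w\ge1$ almost surely at $\Sigma$. Then (a) gives $\lim R(\Sigma,\delta)\ge\gamma a_1^2$, which is a contradiction.

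For any function $\Gamma(\lambda)=1/(\alpha\lambda+\beta)$ with nonnegative $(\alpha,\beta)\neq(0,0)$, put
$$h(\lambda)=(\alpha_0\lambda+\theta)^2\Gamma(\lambda),\qquad y(\lambda)=(\alpha_0\lambda+\theta)\Gamma(\lambda).$$
Then
$$\int\Gamma(f)\Delta_\theta(f)=-\operatorname{Cov}_H(\lambda,h(\lambda)),\qquad \frac{dh}{d\lambda}=2\alpha_0y-\alpha y^2.$$
If $\alpha>0$, the derivative is at most $\alpha_0^2/\alpha$, so
$$\int\Gamma(f)\Delta_\theta(f)\ge-\alpha_0^2\sigma^2/\alpha. \tag{3.7}$$
If $0\le\alpha<\alpha_0$ and $\theta=\beta$, then $y>1$ and $\alpha y\le\alpha_0$. The derivative then exceeds $\alpha_0$, so
$$\int\Gamma(f)\Delta_\beta(f)<-\alpha_0\sigma^2. \tag{3.8}$$

Now let $\Gamma$ be the random function attached to $\Sigma$, and suppose $\Pr(\bar w<1)>0$. Note that $\bar w<1$ means $\alpha<\alpha_0$. By (3.8) and continuity in $\theta$, there are a rational $\theta\ge0$ and an $\eta>0$ such that
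$$\mathcal E=\Big\{\int\Gamma(f)\Delta_\theta(f)\le-\alpha_0\sigma^2-\eta\Big\}$$
has positive probability.

Consider the member with profile $f_*=f+t\Delta_\theta(f)+u^2\mathbf 1_{[0,u^{-3}]}$, where $t>0$, and denote its quantities by $\Gamma_*$ and $\alpha_*$. By (b), by (3.5) with $k=2$, and because $\Gamma_*\ge0$,
$$t\int\Gamma(f)\Delta_\theta(f)+\frac Cu\ \ge\ \int\Gamma_*(f_*)(f_*-f)\ \ge\ t\int\Gamma_*(f_*)\Delta_\theta(f).$$
On the event $\alpha_*\ge\alpha_0/2$, the function $\Gamma_*$ is bounded and Lipschitz on $[\lambda_-/2,\infty)$, with constants independent of $t$ and $u$. Replacing $\Gamma_*(f_*)$ by $\Gamma_*(f)$ therefore changes the last integral by at most $C(t+u^{-3})$. By (3.7), on $\mathcal E\cap\{\alpha_*\ge\alpha_0/2\}$,
$$\eta\le\sigma^2\Big(\frac{\alpha_0^2}{\alpha_*}-\alpha_0\Big)+C\Big(t+u^{-3}+\frac1{tu}\Big),$$
where $C$ does not depend on $t$ or $u$.

Fix a small rational $t>0$ with $Ct<\eta/2$ and let $u\to\infty$. By (3.6), $\alpha_*\to\alpha_0$ in probability. This contradicts $\Pr(\mathcal E)>0$. □

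**Corollary 3.1** *Assume (A1) and (A2).*

*(a) If $\delta$ is admissible and dominates $S$ for each $n$, then $R(\Sigma,\delta)/R(\Sigma,S)\to1$ at every non-spherical regular sequence.*

*(b) If $\delta$ is optimal at every regular sequence, then it is inadmissible for all large $n$. The same holds if, for some fixed $M$,*
$$\limsup R(\Sigma,\delta)\le M a_1^2\gamma\tau/(\gamma+\tau)$$
*at every regular sequence.*

**Proof.** Part (a) is immediate. In (b), the limiting risk ratio to $S$ is at most $M\tau/(\gamma+\tau)$. This is bounded by $M$ and is below one for small $\tau>0$. Theorem 3.1 excludes admissibility along any subsequence. □

**Remark 3.1** Corollary 3.1 applies to $\widehat\Sigma_T^+$, and to every modification of its weights within (A2) that preserves the leading term of the risk. Admissible improvements do exist outside (A2). The estimators whose risk nowhere exceeds that of $\widehat\Sigma_T^+$ form a closed convex set in $L^2$ under $\Sigma=I_p$. The unique minimizer of $R(I_p,\cdot)$ over this set is admissible. By the corollary, it cannot satisfy (A2) for large $n$.

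### 3.2 Optimality near a given shape

The proof of Theorem 3.1 uses large condition numbers. The next result shows that optimality already fails among matrices of almost the same shape.

**Theorem 3.2** *Assume (A1) and (A2), and let $\delta$ be admissible for each $n$. Let $\Sigma$ be regular, with at least three points in the support of $H$. For every $\eta>0$, there are $c>0$ and a regular sequence $\Sigma'$ with $\|\Sigma'-\Sigma\|_{op}\le\eta$ such that $\delta$ is not optimal at $c\Sigma'$.*

**Proof.** Let $Q$ be the monic quadratic orthogonal to $1$ and $\lambda$ in $L^2(H)$. Let $\mathcal F$ consist of $c\{\Sigma+tQ(\Sigma)\}$ for rational $c>0$ and rational $t$ with $|t|$ sufficiently small. Put $f_t=f+tQ(f)$.

Suppose that $\delta$ is optimal throughout $\mathcal F$. By (3.2), its weights converge in probability to the minimizer of (3.1), so Lemma 3.1 applies. By (a), each $(\bar w,\bar v)$ equals that minimizer. At the member with profile $cf_t$ we thus have
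$$\Gamma(cf_t)=\frac{\kappa_t}{c(f_t+\zeta_t)},\qquad \kappa_t=1+\gamma+\frac{\gamma}{\tau_t}.$$
Here $\zeta_t$ solves (3.3) for $f_t$ and $\psi_t=\gamma a_{1,t}/\tau_t$. These quantities are defined and smooth for real $t$ near zero.

The sums (3.5) are Riemann sums for the line integral of
$$\kappa_t\rho_t\frac{dc}{c}+\Big(\kappa_t\int\frac{Q(f)}{f_t+\zeta_t}\Big)dt,\qquad \rho_t=\int\frac{f_t}{f_t+\zeta_t}.$$
Using both orientations, we see that the integral vanishes around every rectangle with rational corners. Hence $\kappa_t\rho_t$ is constant.

Let a dot denote the derivative at $t=0$. Orthogonality gives $\dot a_1=\dot a_2=0$, so $\dot\kappa=\dot\psi=0$ and therefore $\dot\rho=0$. Equation (3.3) then gives $\dot\zeta=0$. Consequently
$$0=\dot\rho=\zeta_0\int\frac{Q(\lambda)}{(\lambda+\zeta_0)^2}\,dH.$$

The two zeros of $Q$ lie in the convex hull of the support of $H$. The strictly convex function $(\lambda+\zeta_0)^{-2}$ equals its linear interpolant at these zeros plus $Q$ times a positive function. The last integral is therefore positive, a contradiction. □

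## 4 Proofs

Step [1] proves Theorem 2.1, and steps [2]–[7] prove Lemma 3.1. We write $\langle A,B\rangle=\operatorname{tr}(A^tB)$. Constants $C$ do not depend on $n$.

**[1] Proof of Theorem 2.1.** Put
$$d\mu=|\Omega|^{n/2}g(\Omega)\,d\Omega,\qquad L(V)=\int\Omega^{-1}e^{-\operatorname{tr}(V\Omega)/2}d\mu.$$
The posterior mean is a positive multiple of $L(V)$. The integral converges absolutely for almost every $X$, and for every positive definite $V$.

For traceless symmetric $C_1$ and $C_2$, define the vector field
$$Y(\Omega)=\operatorname{tr}(C_1\Omega^{-1})C_2-\operatorname{tr}(C_2\Omega^{-1})C_1.$$
Its derivative $\partial_Y$ annihilates $\operatorname{tr}\Omega$ and $\log|\Omega|$. Its divergence is zero, because the mixed second derivatives of $\log|\Omega|$ agree. Moreover,
$$-2\int\partial_Ye^{-\operatorname{tr}(V\Omega)/2}d\mu=\operatorname{tr}(C_1L)\operatorname{tr}(C_2V)-\operatorname{tr}(C_2L)\operatorname{tr}(C_1V). \tag{4.1}$$
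For nonscalar $V$, the right side vanishes for all $C_1,C_2$ exactly when $L(V)$ lies in the span of $V$ and $I_p$.

In (a), the flow of $Y$ preserves the restriction of $\mu$ to each compact set $\{\operatorname{tr}\Omega\le k,\ |\Omega|\ge1/k\}$. The integral in (4.1) over that set is thus zero. Letting $k\to\infty$ gives the ridge form. Orthogonal equivariance shows that the weights depend only on the eigenvalues.

In (b), continuity shows that (4.1) vanishes for all positive definite $V$. By uniqueness of Laplace transforms, $\operatorname{div}(Y\mu)=0$ as a distribution. Hence $g$ is constant along the flow of every $Y$.

At a nonscalar $\Omega$, these fields span the tangent space of the level set of $(\operatorname{tr}\Omega,|\Omega|)$. To see this, take $C_1$ to be the traceless part of $\Omega^{-1}$ and $C_2$ orthogonal to it. The level set contains no scalar matrix. It is connected, since it bounds a compact convex body in a hyperplane of dimension at least two. Thus $g$ is constant on it. The level set through a scalar matrix is a single point. □

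**[2] Approximation by a Bayes estimator.** We use the necessary condition for admissibility of Stein (1955) and Farrell (1968), and recall the argument in the form needed. Fix $n$, a number $\varepsilon>0$, and finitely many points $\Sigma_j$ at which $\delta$ has finite risk. Put $r_0(d)=\sum_jR(\Sigma_j,d)$.

In $L^2$ of the sum of the corresponding sampling distributions, consider the sets
$$\{d:r_0(d)\le r_0(\delta)-\varepsilon\},\qquad \{d:R(\Sigma,d)\le R(\Sigma,\delta)\},$$
where $\Sigma$ ranges over the points with $R(\Sigma,\delta)<\infty$. They are convex, and closed by Fatou's lemma. The first is weakly compact. Their intersection is empty by admissibility, so finitely many points $\Sigma^1,\dots,\Sigma^k$ already give an empty intersection.

The vectors in $\mathbb R^{k+1}$ lying above $(r_0(d),R(\Sigma^1,d),\dots,R(\Sigma^k,d))$ for some $d$ form a convex set, which is closed by weak compactness. Separate it strictly from
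$$(r_0(\delta)-\varepsilon,R(\Sigma^1,\delta),\dots,R(\Sigma^k,\delta)).$$
The separating coefficients are nonnegative, and taking $d=\delta$ shows that the first is positive. After normalizing, we obtain a finitely supported measure, with mass at least one at each $\Sigma_j$, for which $\delta$ is within $\varepsilon$ of the Bayes risk.

Since $\delta$ is orthogonally equivariant, it is also within $\varepsilon$ of the Bayes risk for the orthogonal average $\pi$ of this measure. If $\delta_\pi$ is the posterior mean, then
$$\int E_\Sigma\|\delta-\delta_\pi\|^2d\pi\le p\varepsilon.$$
The integrand is orthogonally invariant, so it is at most $p\varepsilon$ at each $\Sigma_j$.

Enumerate $\mathcal F$, and apply this in the $n$-th problem to those of its first $n$ members at which the risk is finite. We obtain compactly supported invariant priors $\pi$ such that, for every member and all large $n$,
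$$\delta_\pi=wS+vI_p+\Xi,\qquad E\|\Xi\|^2\le e^{-n}. \tag{4.2}$$

**[3] Identities for the Bayes estimator.** From now on, $\Sigma$ is the true covariance matrix and $\Omega$ is the precision matrix under the prior. Put
$$m(V)=\int|\Omega|^{n/2}e^{-\operatorname{tr}(V\Omega)/2}d\pi,\qquad U=\log m,\qquad P=E_\pi[\Omega\mid X].$$
The function $U$ is convex, orthogonally invariant and decreasing in the positive semidefinite order. Its gradient is $-P/2$. By equivariance, $P$ and $\delta_\pi$ are scalar on each eigenspace of $S$.

For fixed $Z$, let $W=ZZ^t$. By invariance,
$$U(\Sigma^{1/2}W\Sigma^{1/2})=U(W^{1/2}\Sigma W^{1/2}),$$
which is convex in $\Sigma$. For diagonal $\Sigma$ and $\Sigma'$, its derivative in the direction $\Sigma'-\Sigma$ is $-n\operatorname{tr}(BSP)/2$, where
$$B=(\Sigma'-\Sigma)\Sigma^{-1}. \tag{4.3}$$
Summing the tangent inequalities around a cycle, with the same $Z$ at each point, gives
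$$\sum_j\operatorname{tr}(B_jS_jP_j)\ge0. \tag{4.4}$$

Next, differentiation under the integral gives
$$\sum_b\frac{\partial\{m(\delta_\pi)_{ab}\}}{\partial X_{bi}}=-mX_{ai},
\qquad\text{so}\qquad
\sum_b\frac{\partial(\delta_\pi)_{ab}}{\partial X_{bi}}=(\delta_\pi PX-X)_{ai}.$$
For a $p\times n$ matrix function $\Phi$, define
$$(\mathcal D\Phi)_{ab}=(\Phi X^t\Sigma^{-1})_{ab}-\sum_i\frac{\partial\Phi_{ai}}{\partial X_{bi}},\qquad \xi(\Phi)=\operatorname{tr}\mathcal D\Phi.$$
Gaussian integration by parts, as in the Stein–Haff identity (Haff, 1979), yields
$$E\langle\Phi,\delta_\pi PX-X\rangle=E\langle\delta_\pi,\mathcal D\Phi\rangle. \tag{4.5}$$
This holds for polynomial $\Phi$ and for compactly supported Lipschitz $\Phi$, because $\delta_\pi$ is bounded and its derivatives grow at most linearly. For scalar $g$, the product rule gives
$$\mathcal D(g\Phi)=g\mathcal D\Phi-\Phi(\nabla g)^t,\qquad
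\langle S,\mathcal D\Phi\rangle=\xi(S\Phi)+\frac{p+1}{n}\langle\Phi,X\rangle. \tag{4.6}$$

**[4] A bound on posterior moments.** Let $r=\min(n,p)$. With probability at least $1-2e^{-x^2/2}$, all $r$ singular values of $Z$ are within $\sqrt r+x$ of $\sqrt{\max(n,p)}$ (Davidson and Szarek, 2001, Theorem II.13).

Fix a member of $\mathcal F$. All moments of $\|S\|_{op}$ are then bounded. Since $\gamma\ne1$, there is an interval $\mathcal I=[s_-,s_+]\subset(0,\infty)$ such that the $r$ nonzero eigenvalues of $S$ lie in $[2s_-,s_+/2]$ with probability tending to one. Let $\mathcal W$ be the set of $X$ for which they lie in $\mathcal I$.

Choose a Lipschitz function $0\le\chi\le1$ of the extreme singular values that vanishes outside $\mathcal W$, equals one with probability tending to one, and satisfies $\|\nabla\chi\|\le C/\sqrt n$.

Nonnegativity of the weights gives $v\le\|\delta\|/\sqrt p$ and $w\le\|\delta\|/\|S\|$. By (i) and (4.2),
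$$E\big[\mathbf 1_{\mathcal W}(w^2+v^2+\|\delta_\pi\|_{op}^2)\big]\le C. \tag{4.7}$$

Let $\Pi$ be the projection on the range of $X$. We claim that on $\mathcal W$,
$$E_\pi\big[\{\operatorname{tr}(Y\Omega)\}^2\mid X\big]\le Cp^2\|Y\|_{op}^2\quad\text{whenever }Y=\Pi Y\Pi. \tag{4.8}$$

Choose a rational $t>0$ so small that, under $t\Sigma^0$, the nonzero eigenvalues of $S$ lie in $[s_0,s_-/2]$ with probability tending to one, for some $s_0>0$. Under this member, (4.5) with $\Phi=X$ and the Cauchy–Schwarz inequality give
$$E\operatorname{tr}(\delta_\pi PS)=E\operatorname{tr}S+E\langle\delta_\pi,S(t\Sigma^0)^{-1}-I_p\rangle=O(p).$$
The trace on the left is nonnegative, since its factors commute. By (ii) and (4.2), there is an event of probability bounded away from zero on which the nonzero eigenvalues lie in $[s_0,s_-/2]$ and $\delta_\pi\succeq(c_0s_0/2)\Pi$. Some point $X_0$ of this event therefore satisfies $\operatorname{tr}(\Pi_0P_0)\le Cp$.

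Given $X\in\mathcal W$, rotate it so that $V$ and $V_0$ have the same range. Then $V_0\preceq V/2$. Monotonicity and convexity give
$$U(V/2)-U(V)\le U(V_0)-U(V)\le\tfrac12\operatorname{tr}\{P_0(V-V_0)\}\le Cnp.$$
This says that $E_\pi[e^{\operatorname{tr}(V\Omega)/4}\mid X]\le e^{Cnp}$. Integrating the resulting tail bound gives
$$E_\pi[\{\operatorname{tr}(S\Omega)\}^2\mid X]\le Cp^2.$$
Since $|\operatorname{tr}(Y\Omega)|\le\|Y\|_{op}\operatorname{tr}(S\Omega)/s_-$, claim (4.8) follows.

**[5] Posterior concentration.** Let $B$ be given by (4.3) with $\Sigma'\in\mathcal F$. The choice $\Sigma'=2\Sigma$ gives $B=I_p$. For a fixed integer $k\ge1$, put
$$\Phi_k=S^kBX,\qquad Y_k=S^kBS+SBS^k,$$
$$A_k=\frac{\operatorname{tr}(BS^{k+1}P)}p=\frac{\operatorname{tr}(PY_k)}{2p},\qquad
\sigma_k^2=\frac{\operatorname{Var}_\pi\{\operatorname{tr}(Y_k\Omega)\mid X\}}{p^2}.$$
By (4.8), $A_k$ is bounded on $\mathcal W$.

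The variable $\xi(\Phi_k)$ is the Gaussian divergence of $\Psi(Z)=\Sigma^{-1/2}\Phi_k$. Its second moment is therefore at most $E\|\Psi\|^2+E\|D\Psi\|_{HS}^2$. The Jacobian $D\Psi$ acts on a space of dimension $np$ and has operator norm at most $C\|S\|_{op}^k$. Hence
$$E\,\xi(\Phi_k)^2=O(np). \tag{4.9}$$

Consider differentiation in a direction $F$ with $F=\Pi F$, denoted by a dot. Both $\dot S=(FX^t+XF^t)/n$ and $\dot Y_k$ satisfy the range condition in (4.8). Differentiating the posterior expectation gives
$$\partial_FA_k=\frac{\operatorname{tr}(P\dot Y_k)}{2p}-\frac n{4p}\operatorname{Cov}_\pi\{\operatorname{tr}(Y_k\Omega),\operatorname{tr}(\dot S\Omega)\mid X\}.$$
Thus, on $\mathcal W$,
$$|\partial_FA_k|\le C\|\dot S\|_{op}(1+np\,\sigma_k). \tag{4.10}$$

For $F=\Phi_k$ we have $\dot S=Y_k$, so
$$\partial_{\Phi_k}(\chi A_k)=-\frac{np}{4}\chi\sigma_k^2+O(\sqrt p).$$
By integration by parts, the expectation of the left side is $E[\chi A_k\xi(\Phi_k)]=O(\sqrt{np})$. Therefore
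$$E[\chi\sigma_k^2]\to0. \tag{4.11}$$
Bounding a variance by integrating a second derivative of a log partition function is a standard device in statistical mechanics; compare Ghirlanda and Guerra (1998).

**[6] An asymptotic identity.** Let $G$ be a fixed polynomial in finitely many of the variables $A_j$, for possibly different $B$. Put $g=\chi G$. Apply (4.5) to $g\Phi_k$ and use (4.2) and (4.6):
$$\begin{aligned}
&E\Big[g\Big\{wA_{k+1}+vA_k-\Big(1+\frac{p+1}{n}w\Big)\frac{\operatorname{tr}(BS^{k+1})}{p}\Big\}\Big]\\
&\qquad=\frac1{np}E\Big[g\{w\,\xi(\Phi_{k+1})+v\,\xi(\Phi_k)\}-\langle\delta_\pi\Phi_k,\nabla g\rangle\Big]+o(1).
\end{aligned} \tag{4.12}$$
The $o(1)$ collects the terms $g\langle\Xi,\mathcal D\Phi_k\rangle$ and $g\langle\Phi_k,\Xi PX\rangle$. By (4.8), both are bounded by $\|\Xi\|$ times a power of $n$.

The terms containing $\xi$ tend to zero by (4.7) and (4.9). For the last term, the direction $F=\delta_\pi\Phi_k$ satisfies $F=\Pi F$, and $\|\dot S\|_{op}\le C\|\delta_\pi\|_{op}$ on $\mathcal W$. Hence (4.10) gives
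$$|\langle\delta_\pi\Phi_k,\nabla g\rangle|\le C\,\mathbf 1_{\mathcal W}\|\delta_\pi\|_{op}\Big(\sqrt p+np\,\chi\sum_j\sigma_j\Big),$$
where the sum is over the variables in $G$. Its expectation is $o(np)$ by (4.7) and (4.11). Thus the left side of (4.12) tends to zero.

**[7] Completion of the proof of Lemma 3.1.** Let $b$ be the profile of $B$. The deterministic equivalent for the resolvent (Rubio and Mestre, 2011, Theorem 1) gives, for each $\psi>0$,
$$\frac1p\operatorname{tr}\{BS(S+\psi I_p)^{-1}\}\to\int\frac{bf}{f+\zeta(\psi)}\quad\text{in probability.} \tag{4.13}$$
Hence the signed measures $h\mapsto\operatorname{tr}\{Bh(S)\}/p$ converge weakly in probability to a nonrandom $\mu^B$ supported on $\{0\}\cup\mathcal I$. Its first moment is $\lim\operatorname{tr}(BS)/p=\int bf$.

Define random signed measures on $\mathcal I$ by
$$\nu_n^B(h)=\chi\operatorname{tr}\{Bh(S)SP\}/p.$$
Their total variations are bounded by a constant, by (4.8). Generate the data for all members of $\mathcal F$ from the same $Z$. Along a subsequence, the countably many measures and weights converge jointly in distribution. Write $\nu^B$ and $(w,v)$ for the limits.

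For each member, let $(\bar w,\bar v)$ be the conditional expectation of $(w,v)$ given all of its measures $\nu^B$. Property (a) follows from (3.2) and Jensen's inequality.

By (4.7), we may pass to the limit in (4.12):
$$E\Big[G\Big\{\int s^k(ws+v)\,d\nu^B-(1+\gamma w)\int s^{k+1}d\mu^B\Big\}\Big]=0.$$
Here $G$ is any polynomial in the moments of positive order of the measures attached to that member. These moments are bounded, and they determine the measures because $0\notin\mathcal I$. It follows that, almost surely,
$$(\bar ws+\bar v)\,\nu^B(ds)=(1+\gamma\bar w)\,s\,\mu^B(ds).$$

Taking $B=I_p$ shows that $(\bar w,\bar v)\ne(0,0)$, so $\bar ws+\bar v>0$ on $\mathcal I$. Dividing and using (4.13), we obtain
$$\nu^B(\mathcal I)=(1+\gamma\bar w)\int_{\mathcal I}\frac{s\,\mu^B(ds)}{\bar ws+\bar v}=\int bf\,\Gamma(f). \tag{4.14}$$
For $\bar v=0$, this follows by letting $\psi\downarrow0$ in the transform of $\mu^B$. For $\bar w=0$, it follows from the first moment of $\mu^B$.

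With $B=I_p$, (4.14) gives $\int f\,\Gamma(f)\le C$. If $f$ takes values in $[\lambda_-,\lambda_+]$, any two values of $\Gamma(f)$ have ratio at most $\lambda_+/\lambda_-$. This proves (b).

Finally, the matrix $B_j$ in (4.4) has profile $(f_{j+1}-f_j)/f_j$. All cutoffs in a finite cycle equal one with probability tending to one. Thus (4.4) passes to the limit, and (4.14) turns it into (3.5). This proves (c). □

## 5 Concluding Remarks

Admissible ridge-type estimators are plentiful: by Theorem 2.1, a large family of priors based on the trace and determinant produces them. Under (A1) and (A2), however, they cannot adapt to the spectrum as the weight based on $T$ does. An admissible estimator whose limiting risk stays within a fixed multiple of that of $S$ gains nothing on $S$ in the leading term at any non-spherical regular sequence. By Remark 3.1, admissibility and risk no larger than that of $\widehat\Sigma_T^+$ can be obtained together outside this class.

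The proofs in Section 3 use normality. They do not cover $\gamma=1$, negative weights, or weights that depend on the sample eigenvectors. We have also not determined whether any admissible ridge-type estimator dominates $S$ in high dimension. Corollary 3.1 shows that, under (A1) and (A2), its gain would vanish asymptotically at every non-spherical regular sequence.
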